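\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\rvC}{\mathsf{C}}
\newcommand{\rvV}{\mathsf{V}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{An Elementary Proof of Third-Order Achievability for the AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Tan and Tomamichel that a third-order term of $\frac12\log n+O(1)$ is achievable on the additive white Gaussian noise channel, for fixed signal-to-noise ratio, fixed average error probability in $(0,1)$, and a maximal or equal power constraint. The proof consists of a union bound, one elementary integral and Taylor's theorem, and it relies on no quoted limit theorem or coding bound. A brief addition gives the same result for the maximum error probability.
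\end{abstract}

\section{Introduction}
Consider $n$ uses of the additive white Gaussian noise (AWGN) channel $W$ with unit noise variance, and let $M^*(W^n,\eps,P)$ be the size of the largest code whose codewords have energy at most $nP$ and whose average error probability is at most $\eps$. By the work of Shannon~\cite{Shannon48,Sha59}, $\frac1n\log M^*(W^n,\eps,P)$ converges, for each $\eps\in(0,1)$, to the capacity
\begin{equation}
\rvC(P)=\frac12\log(1+P).
\end{equation}
The speed of convergence is governed by the dispersion
\begin{equation}
\rvV(P)=\frac{P(P+2)}{2(P+1)^2},
\end{equation}
as shown by Hayashi~\cite{Hayashi09} and by Polyanskiy, Poor and Verd\'u~\cite{PPV10}. The latter authors proved that
\begin{equation}
O(1)\le \log M^*(W^n,\eps,P)-n\rvC(P)-\sqrt{n\rvV(P)}\,\Phi^{-1}(\eps)\le\frac12\log n+O(1), \label{eqn:ppv}
\end{equation}
where $\Phi$ is the standard Gaussian distribution function. Tan and Tomamichel~\cite{TT15} then determined the third-order term by raising the left side of \eqref{eqn:ppv} to $\frac12\log n+O(1)$.

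We know of two routes to their theorem. The original one~\cite{TT15} starts from the random coding union bound. It restricts the output to a typical shell, estimates a conditional density by Laplace's method, sums over slices of the information density, changes the output measure using a lemma from~\cite{PPV10}, and applies the Berry-Esseen theorem. Yavas, Kostina and Effros~\cite{YKE21} extended this route to multiple access channels. The second route evaluates Shannon's geometric bounds~\cite{Sha59}. In this way Yavas, Kostina and Effros~\cite{YKE22} obtained bounds on the constant term as well, using the asymptotics of spherical caps and a Cornish-Fisher expansion for the noncentral $t$-distribution. Taricco~\cite{Taricco26} recently built on their expansion to improve the constants.

In this paper we start from Shannon's geometry and show that none of these asymptotic tools is needed. We score each codeword by the cotangent of its angle with the channel output. Conditioned on the length of a Gaussian vector, the score is itself Gaussian, for the transmitted codeword and for a competitor alike. The resulting formula, \eqref{eqn:law} below, supplies both of the estimates that the theorem requires.

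\section{Problem Setup and Definitions}
On input $\bx\in\bbR^n$, the channel $W^n$ outputs $\bY=\bx+\bZ$, where $\bZ=(Z_1,\ldots,Z_n)$ has independent $\calN(0,1)$ entries. An \emph{$(n,M,\eps,P)_{\mathrm{av}}$-code} consists of codewords $\bx(1),\ldots,\bx(M)$ with $\|\bx(m)\|_2^2\le nP$ and disjoint decoding regions $\calD_1,\ldots,\calD_M\subset\bbR^n$ such that the error probabilities
\begin{equation}
\eps_m:=\Pr\big(\bx(m)+\bZ\notin\calD_m\big)
\end{equation}
satisfy $\frac1M\sum_{m=1}^M\eps_m\le\eps$. The largest $M$ for which such a code exists is $M^*(W^n,\eps,P)$.

We write $\phi=\Phi'$ for the standard Gaussian density. Logarithms are natural; multiplying \eqref{eqn:main} by $\log_2\rme$ gives the statement in bits. Constants implied by $O(\cdot)$ depend only on $\eps$ and $P$.

\section{Main Result and Remarks}
We prove the following statement, which is \cite[Theorem~1]{TT15}.
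\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1)$ and $P\in(0,\infty)$. As $n\to\infty$,
\begin{equation}
\log M^*(W^n,\eps,P)\ge n\rvC(P)+\sqrt{n\rvV(P)}\,\Phi^{-1}(\eps)+\frac12\log n+O(1). \label{eqn:main}
\end{equation}
\end{theorem}

Some remarks on the statement and on the sources of the argument are in order.
\begin{enumerate}
\item The proof yields an explicit bound. For all $n\ge6$, $P>0$ and $t>0$, there is a code with $M$ codewords, each of energy exactly $nP$, and average error probability $\eps'$, where
\begin{equation}
M=\big\lceil\sqrt n\,(1+t^2)^{n/2}\big\rceil,\qquad
\eps'\le\Phi\bigg(\frac{\sqrt n\,(t-\sqrt P)}{\sqrt{1+t^2/2}}\bigg)+\frac{t^3+(t+1/t)^2}{\sqrt n}. \label{eqn:explicit}
\end{equation}
In particular, Theorem~\ref{thm:main} holds under the equal power constraint too.

\item The random code, the splitting of the error event at a fixed angle, and the description of that angle by a noncentral $t$-variable are all due to Shannon~\cite{Sha59}. They also underlie~\cite{YKE22} and~\cite{Taricco26}. The density formula in \eqref{eqn:law} and the bound \eqref{eqn:flat} appear, written for the angle itself, in \cite[Lemma~1(ii)]{Taricco26}. Equation \eqref{eqn:student} is the classical form of Student's density, and the replacement argument in Lemma~\ref{lem:normal} is Lindeberg's~\cite{Lindeberg}. Each of these is derived below.

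\item The simplification lies in how the two parts of Shannon's bound are estimated. Lemma~\ref{lem:pair} applies the same density formula to both codewords and reduces the union term to the integral of a power, so no cap area or Gamma function is evaluated. Lemma~\ref{lem:normal} uses a tangent to the square root and the smoothing provided by one noise coordinate, in place of the Cornish-Fisher expansion or the Berry-Esseen theorem. We do not recover the sharper constant terms of~\cite{YKE22,Taricco26}, and we do not treat the extension to parallel channels sketched in~\cite{TT15}.

\item The lower bounds in \cite{TT15,YKE22,Taricco26} are stated for the average error probability. The Appendix shows that \eqref{eqn:main} remains true if we require $\max_m\eps_m\le\eps$. Together with the upper bound in \eqref{eqn:ppv}, this identifies the third-order term as $\frac12\log n+O(1)$ under both criteria.
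\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}
We first establish \eqref{eqn:explicit} and then choose $t$. Fix $n\ge6$ and $t>0$, and let $M$ be as in \eqref{eqn:explicit}.

\subsection{Random Codebook And Decoding By Angle}
Draw the $M$ codewords independently and uniformly from the sphere of radius $\sqrt{nP}$ in $\bbR^n$. Let $\tau(\bx,\by)$ be the cotangent of the angle between $\bx$ and $\by$, that is, the component of $\by$ along $\bx$ divided by the length of the orthogonal component. Almost surely the output $\bY$ is not a multiple of any codeword, so all the scores $\tau(\bx(m),\bY)$ are defined. The decoder outputs the message with the largest score and declares an error in case of a tie.

Put $k:=n-1$ and, for $a\ge0$,
\begin{equation}
T_a:=\frac{a+Z_n}{R},\qquad\text{where}\quad R:=\sqrt{Z_1^2+\cdots+Z_k^2}.
\end{equation}
Let $T$ and $\bar T$ be independent random variables distributed as $T_{\sqrt{nP}}$ and $T_0$ respectively. These describe the two kinds of scores.
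\begin{itemize}
\item For any $\bx$ on the sphere, $\tau(\bx,\bx+\bZ)$ is distributed as $T$. To see this, rotate $\bx$ onto the positive $n$-th axis.
\item For a uniformly drawn codeword $\bar\bX$ and any $\by\neq\mathbf 0$, $\tau(\bar\bX,\by)$ is distributed as $\bar T$. Indeed, the direction of $\bar\bX$ is distributed as that of $\bZ$, and we may rotate $\by$ onto the positive $n$-th axis.
\end{itemize}
The second distribution does not depend on $\by$. Hence, over the random codebook, the scores of the transmitted codeword and of any one competitor are jointly distributed as $(T,\bar T)$.

For a fixed codebook, with $\bY=\bx(m)+\bZ$, define
\begin{equation}
\Delta_m:=\Pr\Big(t<\tau(\bx(m),\bY)\le\max_{j\ne m}\tau(\bx(j),\bY)\Big).
\end{equation}
Splitting the error event according to whether the transmitted score exceeds $t$ gives
\begin{equation}
\eps_m\le\Pr(T\le t)+\Delta_m. \label{eqn:split}
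\end{equation}
By the union bound, the mean of each $\Delta_m$ over the random codebook is at most $(M-1)\Pr(t<T\le\bar T)$. So there is a codebook with
\begin{equation}
\frac1M\sum_{m=1}^M\Delta_m\le(M-1)\Pr(t<T\le\bar T). \label{eqn:union}
\end{equation}

It remains to bound $\Pr(t<T\le\bar T)$ and $\Pr(T\le t)$. Since $Z_n$ is independent of $R$, conditioning on $R$ shows that the distribution function and the density of $T_a$ are
\begin{equation}
\Pr(T_a\le u)=\bbE\big[\Phi(uR-a)\big],\qquad f_a(u)=\bbE\big[R\,\phi(uR-a)\big]. \label{eqn:law}
\end{equation}

\subsection{Probability That A Competitor Wins Above The Threshold}
\begin{lemma}\label{lem:pair}
For $n\ge6$ and $t>0$,
\begin{equation}
\Pr(t<T\le\bar T)\le\frac{(t+1/t)^2}{n\,(1+t^2)^{n/2}}.
\end{equation}
\end{lemma}
\begin{proof}
Because $\phi\le1/\sqrt{2\pi}$ and $\bbE[R]\le\sqrt{\bbE[R^2]}\le\sqrt n$, we have
\begin{equation}
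f_a(u)\le\sqrt{n/(2\pi)}\qquad\text{for all $a$ and $u$}. \label{eqn:flat}
\end{equation}
For $a=0$, rescaling the variable of integration by $\sqrt{1+u^2}$ gives
\begin{equation}
f_0(u)=(2\pi)^{-n/2}\int_{\bbR^{n-1}}\|\bz\|_2\,\rme^{-(1+u^2)\|\bz\|_2^2/2}\,\rmd\bz=f_0(0)\,(1+u^2)^{-n/2}. \label{eqn:student}
\end{equation}
Now condition on $\bar T=u$, and apply \eqref{eqn:flat} both to the density of $T$ and to $f_0(0)$:
\begin{equation}
\Pr(t<T\le\bar T)=\int_t^\infty\Pr(t<T\le u)\,f_0(u)\,\rmd u\le\frac{n}{2\pi}\int_t^\infty(u-t)(1+u^2)^{-n/2}\,\rmd u. \label{eqn:integral}
\end{equation}
For $u\ge t$ we have $u(u+t)\ge2t^2$, and so $u-t\le u(u^2-t^2)/(2t^2)$. With the substitution $v=(1+u^2)/(1+t^2)$, the last integral in \eqref{eqn:integral} is therefore at most
\begin{equation}
\frac{(1+t^2)^{2-n/2}}{4t^2}\int_1^\infty(v-1)\,v^{-n/2}\,\rmd v=\frac{(t+1/t)^2\,(1+t^2)^{-n/2}}{(n-2)(n-4)}.
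\end{equation}
The lemma follows because $\frac{n^2}{(n-2)(n-4)}\le\frac92<2\pi$ for $n\ge6$.
\end{proof}

\subsection{Probability That The Transmitted Codeword Misses The Threshold}
\begin{lemma}\label{lem:normal}
For $n\ge6$ and $t>0$, with $b:=\sqrt n\,(t-\sqrt P)$,
\begin{equation}
\Pr(T\le t)\le\Phi\bigg(\frac{b}{\sqrt{1+t^2/2}}\bigg)+\frac{t^3}{\sqrt n}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\xi_i:=t(Z_i^2-1)/(2\sqrt k)$ for $1\le i\le k$. The inequality $R\le(k+R^2)/(2\sqrt k)$ gives $tR\le t\sqrt k+\sum_i\xi_i$. Since $k<n$, it follows from \eqref{eqn:law} that
\begin{equation}
\Pr(T\le t)\le\bbE\big[\Phi(b+\xi_1+\cdots+\xi_k)\big]. \label{eqn:tangent}
\end{equation}
Each $\xi_i$ has mean $0$ and variance $t^2/(2k)$. Let $\eta_1,\ldots,\eta_k$ be independent $\calN(0,t^2/(2k))$ variables, independent of $\bZ$. Using $\bbE|Z_i^2-1|^3\le\bbE[Z_i^6]+1=16$, we have
\begin{equation}
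\bbE|\xi_i|^3\le\frac{2t^3}{k^{3/2}},\qquad \bbE|\eta_i|^3=\frac{t^3}{\sqrt\pi\,k^{3/2}}.
\end{equation}
We replace the $\xi_i$ in \eqref{eqn:tangent} by the $\eta_i$, one at a time. At step $i$, the remaining sum $S_i:=b+\sum_{j<i}\eta_j+\sum_{j>i}\xi_j$ is independent of $\xi_i$ and $\eta_i$. Expand $\Phi$ to second order about $S_i$. The terms of order at most two have the same expectation for $\xi_i$ as for $\eta_i$, and $|\Phi'''|\le1$, so
\begin{equation}
\bbE\big[\Phi(S_i+\xi_i)\big]-\bbE\big[\Phi(S_i+\eta_i)\big]\le\frac{\bbE|\xi_i|^3+\bbE|\eta_i|^3}{6}\le\frac{t^3}{2k^{3/2}}.
\end{equation}
The $k$ steps together cost at most $t^3/(2\sqrt k)\le t^3/\sqrt n$. After the last step the expectation is
\begin{equation}
\bbE\big[\Phi(b+\eta_1+\cdots+\eta_k)\big]=\Pr(Z_n-\eta_1-\cdots-\eta_k\le b)=\Phi\bigg(\frac{b}{\sqrt{1+t^2/2}}\bigg),
\end{equation}
which proves the lemma.
\end{proof}

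\subsection{Choosing The Threshold}\label{sec:choose}
Since $M-1\le\sqrt n\,(1+t^2)^{n/2}$, Lemma~\ref{lem:pair} bounds the right side of \eqref{eqn:union} by $(t+1/t)^2/\sqrt n$. Averaging \eqref{eqn:split} over $m$ and applying Lemma~\ref{lem:normal} proves \eqref{eqn:explicit}, which we write as
\begin{equation}
\eps'\le\Phi\big(\sqrt n\,\psi(t)\big)+\frac{B(t)}{\sqrt n},\qquad\psi(t):=\frac{t-\sqrt P}{\sqrt{1+t^2/2}},\qquad B(t):=t^3+(t+1/t)^2. \label{eqn:psi}
\end{equation}
The function $\psi$ is smooth, with $\psi(\sqrt P)=0$ and $\psi'(\sqrt P)=(1+P/2)^{-1/2}$, so it has a smooth local inverse mapping $0$ to $\sqrt P$. Let $A:=B(\sqrt P)+1$. For large $n$, take $t$ to be
\begin{equation}
t_n:=\psi^{-1}\bigg(\frac{\Phi^{-1}(\eps-A/\sqrt n)}{\sqrt n}\bigg)=\sqrt P+\sqrt{\frac{1+P/2}{n}}\,\Phi^{-1}(\eps)+O\Big(\frac1n\Big).
\end{equation}
As $t_n\to\sqrt P$, for all large $n$ we have $t_n>0$ and $B(t_n)\le A$, and then \eqref{eqn:psi} gives $\eps'\le\eps$. Finally, Taylor expansion of $\frac12\log(1+t^2)$ about $t=\sqrt P$ yields
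\begin{align}
\log M&\ge\frac n2\log(1+t_n^2)+\frac12\log n\\
&=n\rvC(P)+\sqrt n\,\frac{\sqrt{P(1+P/2)}}{1+P}\,\Phi^{-1}(\eps)+\frac12\log n+O(1).
\end{align}
The fraction multiplying $\sqrt n\,\Phi^{-1}(\eps)$ equals $\sqrt{\rvV(P)}$, so this is \eqref{eqn:main}.\qed

\appendix[Modification of the Proof for the Maximum Error Probability]
The first term in \eqref{eqn:split} is the same for every message, so only the second term needs to be expurgated. For the codebook chosen in \eqref{eqn:union}, the average of the $\Delta_m$ is at most $(t+1/t)^2/\sqrt n$. By Markov's inequality, at least $M/2$ messages have $\Delta_m\le2(t+1/t)^2/\sqrt n$. Keep these messages with their decoding regions and discard the others. By \eqref{eqn:split} and Lemma~\ref{lem:normal}, every remaining message satisfies
\begin{equation}
\eps_m\le\Phi\big(\sqrt n\,\psi(t)\big)+\frac{2B(t)}{\sqrt n}.
\end{equation}
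Choosing $t$ as in Section~\ref{sec:choose}, with $2B$ in place of $B$, gives $\max_m\eps_m\le\eps$ for all large $n$. The expurgation lowers $\log M$ by at most $\log2$. Hence \eqref{eqn:main} holds for the maximum error probability, for every fixed $\eps\in(0,1)$ and $P\in(0,\infty)$.\qed

\end{document}
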